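# A Complete Error Analysis of PINNs for Elliptic Equations with Training Cost Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) are intended for high-dimensional equations, but their existing complete error analyses require a training cost exponential in the dimension $d$. We prove that projected stochastic gradient descent (PSGD), applied to all trainable weights at once and started anywhere, solves second-order elliptic Dirichlet problems to accuracy $\epsilon$ at a cost polynomial in $d$ and $1/\epsilon$. The result covers all solutions of polynomially bounded spectral Barron norm, as well as a larger class of nearly separable solutions. For Schrödinger equations on the cube, hypotheses on the data alone suffice. The network is a tree of product units, and the PINN loss is supplemented by a small term evaluated on correlated pairs of collocation points. The key step shows that, at polynomial width, every approximate second-order stationary point is nearly optimal. Under a standard cryptographic assumption, no algorithm using independent uniform collocation points has the same guarantee.

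**AMS subject classifications:** 65N15, 65Y20, 68T07, 90C26

**Key words:** Physics-informed neural networks, projected stochastic gradient descent, complete error analysis, over-parameterization, curse of dimensionality.

## 1 Introduction

Grid-based solvers need a number of unknowns exponential in the dimension, and PINNs [26] are studied largely in the hope of avoiding this cost. Approximation theory and statistics support that hope. Many elliptic equations have solutions that are well approximated in Barron spaces [5, 6] or by low-rank tensors [9, 21]. Barron functions admit small networks [2], and exact minimizers of an empirical loss recover them from few samples [23]. These results do not say how to compute the minimizer. Greedy training [27] requires a nonconvex problem in about $d$ variables to be solved at each step. Convergence theorems for infinitely wide networks, such as [28], do not bound the cost polynomially in $d$.

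Jiao, Li, Sun, Wu and Yang [19], building on [20], gave an analysis that includes training by PSGD. For $C^3$ solutions, their theorem prescribes $\epsilon^{-cd^3\log^2d}$ sub-networks and at least as many iterations. The reason is that each sub-network of the approximant must already be present, up to a small error, in the random initialization. The inner weights may move, but the proof treats their motion only as a perturbation. Remarks 3.3 and 3.4 of [19] thus lead to a basic question: can training the inner weights replace this exponential search?

We show that it can. Theorem 3.5 bounds the width, the number of samples and the total work of PSGD by $(dRK/\epsilon)^C$. Here $R$ bounds the data and the geometry, $K$ can be taken to be the Barron norm of the solution, and $C$ is absolute. The coefficients may vary and need no low-dimensional structure. Admissible domains include the cube, the ball and the simplex. To our knowledge, this is the first complete error analysis of a gradient-trained PINN with polynomial cost on the Barron class.

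The method differs from that of [19] in three ways. The multiplication trees that [19] emulates by tanh sub-networks become the architecture itself. A small term, sampled on adaptively drawn pairs of points, rewards hidden units that correlate with the gradient of the loss. Each step also receives a small Gaussian perturbation. Over-parameterization then has a simple role: a wide layer always contains an almost idle unit, and turning it toward a missing feature lowers the objective. Proposition 3.1 shows that both feature learning and a change of sampling are needed, the latter under a cryptographic assumption.

Several ingredients have precedents. The architecture is the hierarchical tensor format [8, 17], and our projection along the tree follows the hierarchical singular value decomposition [16, 25]. Pairs of points sharing a block of coordinates go back to [15, 22], and rewarding large gradients resembles [12]. The closest algorithmic results we know are a spectral method that learns matrix product states from copies of a quantum state [1, Appendix B], and a query algorithm for multi-index regression whose cost is exponential in a power of $1/\epsilon$ [11]. Neither concerns gradient training or PDEs. Related arguments with spare units appear in [18, 24], escape from saddle points by noise in [14], and the sampling techniques in [7, 13].

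Section 2 describes the problem, the network and the algorithm. Section 3 bounds the three errors and states the main result. Technical proofs are in the appendices.

### 1.1 Notation

The letter $C$ denotes an absolute constant that may change from line to line, and $C(M)$ depends only on $M$. We write $[d]=\{1,\dots,d\}$, and $x_A=(x_i)_{i\in A}$ for $A\subset[d]$. Euclidean and Frobenius norms are denoted by $|\cdot|$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$. For the product density $p$ introduced below, $p_A$ is its marginal, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$.

## 2 Preliminaries

### 2.1 Problem set-up

Let $d\ge4$ and let $\mathcal D\subset[0,1]^d$ be open and convex, with outer normal $\mathbf n$. Consider

$$
Lv:=-\sum_{i,j}\kappa_{ij}\partial_i\partial_jv+\sum_i\nu_i\partial_iv+\mu v=f\ \text{ in }\mathcal D,\qquad v=\psi\ \text{ on }\partial\mathcal D. \tag{2.1}
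$$

The following assumptions involve a number $R\ge2$, which may grow with $d$.

**(A1)** The functions $\kappa_{ij},\nu_i,\mu,f,\psi$ are Borel and bounded by $R$. There are probability densities $p_i$ on $[0,1]$ with $R^{-1}\le p_i\le R$ such that $p(x)=\prod_ip_i(x_i)$ satisfies $|\mathcal D|^{-1}\le Rp$ on $\mathcal D$.

**(A2)** The matrix $\kappa$ is symmetric, its entries are $R$-Lipschitz, and $\kappa\succeq R^{-1}I$. The field $b_i=\nu_i+\sum_j\partial_j\kappa_{ij}$ satisfies $\operatorname{div}b\le2\mu$ in distributions. Problem (2.1) has a solution $v_*\in H^2(\mathcal D)$.

For the cube, take $p_i=1$. For the inscribed ball, take a truncated Gaussian of mean $1/2$ and variance $1/(4d)$. For the standard simplex, take a truncated exponential of rate $d$. In the last two cases, mix in the uniform density with weight $1/d$. Stirling's formula then gives the geometric part of (A1) with $R=Cd$.

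We use the usual PINN loss, divided by $|\mathcal D|$ because this volume may be exponentially small:

$$
\mathcal J(v)=\frac1{|\mathcal D|}\Big(\int_{\mathcal D}(Lv-f)^2+\int_{\partial\mathcal D}(v-\psi)^2\Big).
$$

With $\varrho=\operatorname{dist}(\cdot,\partial\mathcal D)$, errors are measured by

$$
\|e\|_{\mathcal D}^2=\frac1{|\mathcal D|}\int_{\mathcal D}\big(e^2+\varrho|\nabla e|^2\big).
$$

This weighted norm takes the place of the $H^{1/2}$ norm in [19].

Cost is counted in real arithmetic, with singular value decompositions at their usual polynomial cost. We assume that $|\mathcal D|$ is known, that $p_i$ and the normal law can be sampled, and that the data, $p_i$ and the input features below can be evaluated. We also assume access to the endpoints of axis-parallel chords of $\mathcal D$ and to the normals there.

### 2.2 Neural network class

Fix $C^2$ input features $\phi_i:[0,1]\to\mathbb R^n$, $n\ge2$, whose components are orthonormal in $L^2(p_i)$. Let $B$ bound $|\phi_i|$, $|\phi_i'|$ and $|\phi_i''|$. In particular, $n\le B^2$.

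Bisect $[d]$ repeatedly into intervals whose lengths differ by at most one. This gives a binary tree of depth $\lceil\log_2d\rceil$. Let $\mathcal I$ be the set of its $d-2$ *hidden nodes*, those that are neither leaves nor the root.

Fix a width $H\ge n$. At a leaf put $u_{\{i\}}=\phi_i(x_i)$. At a node $A$ with children $A_1,A_2$, put $z_A=u_{A_1}\otimes u_{A_2}$ and let $N_A$ be its dimension. Define

$$
u_A=W_Az_A\quad(A\in\mathcal I),\qquad v_\omega=K\,\delta\cdot z_{[d]}. \tag{2.2}
$$

Here $K\ge1$ is fixed, $W_A\in\mathbb R^{H_A\times N_A}$ and $H_A=\min\{H,N_A\}$. The components of $u_A$ are the *units* at $A$. The parameter $\omega=((W_A)_{A\in\mathcal I},(\delta,\delta_0))$ is constrained to

$$
\mathcal M=\{W_AW_A^{\mathsf T}=I\ \text{ for }A\in\mathcal I,\quad|\delta|^2+|\delta_0|^2=1\}\subset\mathbb R^m,\qquad m\le dH^3.
$$

The slack variable $\delta_0\in\mathbb R^2$ encodes the constraint $|\delta|\le1$. Every block of $\omega$ is thus a matrix with orthonormal rows.

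Let $\mathcal V$ be the span of the components of $\phi_1\otimes\cdots\otimes\phi_d$. Let $U_A\subset Z_A$ be the spans of the components of $u_A$ and $z_A$. For $\omega\in\mathcal M$ these components are orthonormal, so $v_\omega\in\mathcal V$ and $\|v_\omega\|\le K$. We write $P_A$ for the orthogonal projection onto $U_A\otimes L^2(p_{A^c})$.

Two norms measure separability. Let $\|v\|_A$ be the sum of the singular values of $v\in L^2(p_A)\otimes L^2(p_{A^c})$, and put $\|v\|_*=\max_{A\in\mathcal I}\|v\|_A$. A contraction acting on one factor does not increase $\|v\|_A$. Let $\|v\|_\otimes$ be the infimum of all $c$ such that, for every $A\in\mathcal I$,

$$
v(x)=\int a_1(x_A,\xi)\,a_2(x_{A^c},\xi)\,\alpha(d\xi)\quad\text{on }[0,1]^d
$$

with complex measurable $|a_1|,|a_2|\le1$ and a measure $\alpha$ of mass at most $c$. The triangle inequality gives

$$
\|v\|\le\|v\|_*\le\|v\|_\otimes,\qquad\|vw\|_*\le\|v\|_\otimes\|w\|_*. \tag{2.3}
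$$

### 2.3 Projected stochastic gradient descent

**The residual.** If the line through $s\in[0,1]^d$ in direction $i$ meets $\mathcal D$, let $s^{i,\pm}$ be the endpoints of the chord. Define $r(v;s)\in\mathbb R^{2d+1}$ by

$$
r_0=\Big(\frac{\mathbf 1_{\mathcal D}(s)}{|\mathcal D|p(s)}\Big)^{1/2}(Lv-f)(s),\qquad
r_{i,\pm}=\Big(\frac{|\mathbf n_i(s^{i,\pm})|\,p_i(s_i)}{|\mathcal D|p(s)}\Big)^{1/2}(v-\psi)(s^{i,\pm}),
$$

with $r_{i,\pm}=0$ if the line misses $\mathcal D$. The second prefactor does not depend on $s_i$, so (A1) bounds both prefactors by $R$. Projection in direction $i$ has Jacobian $|\mathbf n_i|$ on $\partial\mathcal D$, and $\sum_i\mathbf n_i^2=1$. Hence $\mathcal J(v)=\mathbb E_{s\sim p}|r(v;s)|^2$.

A *move* from $s$ picks a uniform two-element set $I\subset[d]$ and redraws those coordinates from $p_I$, producing a point $x$. If $s\sim p$, then $(s,I,x)$ and $(x,I,s)$ have the same law. For $v\in\mathcal V$ and any $\tilde s$ that agrees with $s$ outside $I$, orthonormality gives

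$$
v(\tilde s)=\mathbb E\Big[v(x)\prod_{i\in I}\phi_i(\tilde s_i)\cdot\phi_i(x_i)\ \Big|\ s,I\Big].
$$

The linear part of $r$ consists of at most $2d^2$ terms, each of which differentiates or displaces at most two coordinates. Assign each term to one pair $I$ containing those coordinates. Apply the terms assigned to $I$ to the product above, as a function of $\tilde s$, and multiply by $\binom d2$. This gives an explicit vector $k(s,I,x)\in\mathbb R^{2d+1}$ with

$$
r(v;s)=r(0;s)+\mathbb E[k\,v(x)\mid s],\qquad|k|,\ |r(0;s)|\le\Lambda:=d^4R^2B^4. \tag{2.4}
$$

**The objective.** For $v\in\mathcal V$, define the function $g(v)(x)=\mathbb E[k\cdot r(v;s)\mid x]$. By (2.4), for $v,w\in\mathcal V$,

$$
D\mathcal J(v)w=2\langle g(v),w\rangle,\qquad g(v)=g(0)+Qv,\qquad\|g(0)\|,\ \|Q\|\le\Lambda^2, \tag{2.5}
$$

with $Q$ linear. Put $G=2\Lambda^2K$. Then $\|g(v)\|\le G$ and $\mathcal J(v)\le G^2$ whenever $\|v\|\le K$. For $0<\lambda\le1/d$, we minimize

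$$
\mathcal L(\omega)=\mathcal J(v_\omega)-\lambda\sum_{A\in\mathcal I}\Big\|\int u_A\,g(v_\omega)\,p_A\,dx_A\Big\|^2. \tag{2.6}
$$

On $\mathcal M$, the summand equals $\|P_Ag(v_\omega)\|^2$. It measures how much of the gradient the units at $A$ could express if the rest of the network were unrestricted.

**The samples.** Let $\mathbb P_0$ be the following law of $\Xi=(A,x,x',I,s,I',s')$. Choose $A\in\mathcal I$ uniformly and $x\sim p$. Obtain $x'$ from $x$ by redrawing the coordinates in $A$. Make independent moves from $x$ to $s$ and from $x'$ to $s'$, with pairs $I$ and $I'$. Write $r=r(v_\omega;s)$ and $k=k(s,I,x)$, and define $r',k'$ likewise. Then $\mathcal L=\mathbb E_0\ell$, where

$$
\ell(\omega;\Xi)=|r|^2-\lambda(d-2)\,(k\cdot r)(k'\cdot r')\;u_A(x)\cdot u_A(x'). \tag{2.7}
$$

The units may be very large on very small sets, so we use importance sampling. Let $a(s)$ be one plus the mean of $v_\omega^2$ after a move from $s$, and put

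$$
\varpi_\omega(\Xi)=\frac{a(s)\,(1+|u_A(x')|^2)+a(s')\,(1+|u_A(x)|^2)}{2(1+\|v_\omega\|^2)(1+H_A)}. \tag{2.8}
$$

Given $A$, the point $s$ is independent of $x'_A$, and $s'$ is independent of $x_A$. Hence $\mathbb E_0\varpi_\omega=1$ for $\omega\in\mathcal M$.

**The iteration.** Start from any $\omega_0\in\mathcal M$. At step $t$, draw $\Xi_t\sim\varpi_{\omega_t}\mathbb P_0$ and an independent $\zeta_t\sim N(0,I_m)$, and set

$$
y_t=\frac{\nabla_\omega\ell(\omega_t;\Xi_t)}{\varpi_{\omega_t}(\Xi_t)},\qquad
\omega_{t+1}=\operatorname{Proj}_{\mathcal M}\big(\omega_t-\gamma y_t+\sigma\sqrt\gamma\,\zeta_t\big). \tag{2.9}
$$

The projection sets the singular values of each block to one. The output is $v_{\mathcal A}=v_{\omega_{t_*}}$, where $t_*$ is uniform on $\{0,\dots,T-1\}$ and independent of the iteration.

## 3 Complete error analysis

### 3.1 Error decomposition

Call $\omega\in\mathcal M$ *$\tau$-stationary* if the Riemannian gradient of $\mathcal L$ has norm at most $\tau$ and its Riemannian Hessian has no eigenvalue below $-\tau$. For $0<\tau\le1$, define

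$$
\begin{aligned}
\varepsilon_{app}&=\min\{\mathcal J(\bar v):\bar v\in\mathcal V,\ \|\bar v\|_*\le K\},\\
\varepsilon_{opt}&=\sup\{(\mathcal J(v_\omega)-\varepsilon_{app})_+:\omega\text{ is }\tau\text{-stationary}\},\\
\varepsilon_{sta}&=G^2\,\mathbb P(\omega_{t_*}\text{ is not }\tau\text{-stationary}).
\end{aligned}
$$

The second term is the price of nonconvexity. The third is the price of using only $T$ samples, one per step.

**Theorem 3.1.** *Under* (A1), *$\mathbb E\mathcal J(v_{\mathcal A})\le\varepsilon_{app}+\varepsilon_{opt}+\varepsilon_{sta}$. If* (A2) *also holds, then*

$$
\mathbb E\|v_{\mathcal A}-v_*\|_{\mathcal D}^2\le Cd^6R^6\,(\varepsilon_{app}+\varepsilon_{opt}+\varepsilon_{sta}).
$$

*Proof.* Split according to whether $\omega_{t_*}$ is $\tau$-stationary, and use $\mathcal J(v_\omega)\le G^2$. The second claim follows from the stability estimate

$$
\|v-v_*\|_{\mathcal D}^2\le Cd^6R^6\,\mathcal J(v),\qquad v\in H^2(\mathcal D), \tag{3.1}
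$$

which is proved in Appendix B. □

### 3.2 Approximation error

We treat two situations. The first is a hypothesis on the solution, and the second involves only the data.

**(S)** The solution extends to $[0,1]^d$ with $\|v_*\|_\otimes\le K$ and $\|v_*\|_{C^3}\le K$.

**(D)** $\mathcal D=(0,1)^d$, $p=1$, $L=-\Delta+\mu$ and $\psi=0$. The functions $\mu\ge0$ and $f$ are $R$-Lipschitz, $\|f\|_\otimes\le R$, and $\|\mu\|_\otimes\le Md\le R$ for some $M\ge1$.

**Theorem 3.2.** *Assume* (A1) *and let $0<\epsilon<1$.*

1. *Under* (S), *orthonormal polynomials of degree less than $n=\lceil Cd^6R^3K^2/\epsilon\rceil$ give $\varepsilon_{app}\le\epsilon$, with $B\le4n^5\sqrt R$.*
2. *Under* (D), *the features $\sqrt2\sin(\pi jx_i)$, $1\le j\le n=\lceil CdR^6/\epsilon\rceil$, give $\varepsilon_{app}\le\epsilon$, with $K=(R/\epsilon)^{C(M)}$ and $B\le14n^3$.*

The proof is in Appendix D.

**Remark 3.1.** Plane waves factor over the coordinates. Hence (S) holds for every spectral Barron function

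$$
v_*(x)=\int e^{\mathrm i\xi\cdot x}\alpha(d\xi),\qquad\int(1+|\xi|)^3\,|\alpha|(d\xi)\le K.
$$

It also holds for $\sum_jc_j\prod_ih_{ji}(x_i)$ with any number of terms, provided $|h_{ji}|\le1$, $\|h_{ji}\|_{C^3}\le R$ and $R^3\sum_j|c_j|\le K$. Condition (D) allows potentials of size proportional to $d$ that couple all coordinates, such as $d^{-1}\sum_{i,j}(1+\cos(x_i-x_j))$.

### 3.3 Optimization error

The next theorem is the core of the analysis.

**Theorem 3.3.** *Under* (A1),

$$
\varepsilon_{opt}\le3\tau+2\lambda dG^2+2dK\eta,\qquad\eta:=\Big(\frac{\tau+12G^2H^{-1/2}}{\lambda}\Big)^{1/2}.
$$

*Proof.* Let $\omega$ be $\tau$-stationary, and write $v=v_\omega$ and $g=g(v)$. Suppose one row of one block is rotated at unit speed toward a unit vector orthogonal to all rows of that block. The acceleration of this curve is normal to $\mathcal M$ (Appendix A). The second derivative of $\mathcal L$ along it is therefore at least $-\tau$. Dots will denote derivatives at $t=0$.

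**Step 1: No hidden node misses a useful feature.** Let $A\in\mathcal I$. For a function $h$ of $x_A$ with $\|h\|=1$, let $E_h$ be the orthogonal projection onto $h\otimes L^2(p_{A^c})$. We claim that

$$
\|E_zg\|\le\eta\qquad\text{for all }z\in Z_A\text{ with }z\perp U_A,\ \|z\|=1. \tag{3.2}
$$

If such a $z$ exists, then $H_A=H$. By Bessel's inequality, the sum of $\|E_uv\|^2/K^2+\|E_ug\|^2/G^2$ over the units $u$ at $A$ is at most $2$. Some unit $u$ therefore satisfies

$$
\|E_uv\|\le K\theta,\qquad\|E_ug\|\le G\theta,\qquad\theta:=\sqrt{2/H}\le1.
$$

Rotate its row of $W_A$ so that $u$ becomes $u\cos t+z\sin t$. Let $S$ be the skew operator that maps $u\otimes h$ to $z\otimes h$, maps $z\otimes h$ to $-u\otimes h$, and vanishes on the orthogonal complement. Then $\|S\|=1$ and $S^2=-E_u-E_z$.

The output and all units above $A$ are linear in $u_A$. Thus the output becomes $v_t=e^{tS}v$, and $P_{A'}$ becomes $e^{tS}P_{A'}e^{-tS}$ for $A'\supseteq A$. The other projections do not change. With $g_t=g(v_t)$, the objective along the curve is

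$$
\mathcal J(v_t)-\lambda\sum_{A'\in\mathcal I}\|Y_{A'}(t)\|^2,\qquad
Y_{A'}(t)=\begin{cases}P_{A'}e^{-tS}g_t,&A'\supseteq A,\\ P_{A'}g_t,&\text{otherwise.}\end{cases}
$$

Since $E_zv=0$, we have $\|\dot v\|,\|\ddot v\|\le K\theta\le G\theta/2$. By (2.5), $\|\dot g\|,\|\ddot g\|\le G\theta/2$, and

$$
\ddot{\mathcal J}=2\langle\dot g,\dot v\rangle+2\langle g,\ddot v\rangle\le2G^2\theta.
$$

For $A'\supseteq A$, the range of $P_{A'}$ lies in that of $P_A$, so $P_{A'}E_z=0$. Hence

$$
\ddot Y_{A'}=P_{A'}(-E_ug-2S\dot g+\ddot g).
$$

For the other nodes, $\ddot Y_{A'}=P_{A'}\ddot g$. In both cases $\|\ddot Y_{A'}\|\le\frac52G\theta$, and so

$$
\frac{d^2}{dt^2}\|Y_{A'}\|^2\Big|_{t=0}\ge2\|\dot Y_{A'}\|^2-5G^2\theta.
$$

At $A$ itself, $\dot Y_A=-SE_zg+P_A\dot g$, which gives $2\|\dot Y_A\|^2\ge\|E_zg\|^2-G^2\theta/2$. Since $\lambda d\le1$, these estimates yield

$$
-\tau\le\ddot{\mathcal L}\le8G^2\theta-\lambda\|E_zg\|^2.
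$$

This proves (3.2).

**Step 2: Projecting the approximant onto the current features.** Let $\bar v$ attain $\varepsilon_{app}$. List the hidden nodes as $A^1,\dots,A^{d-2}$, with children before parents. Put $\bar v_0=\bar v$ and $\bar v_j=P_{A^j}\bar v_{j-1}$.

The projections preserve $\mathcal V$. They commute, because any two of them have nested ranges or act on disjoint variables. Consequently $\bar v_{j-1}\in Z_{A^j}\otimes L^2$, and

$$
\bar v_{j-1}-\bar v_j\in(Z_{A^j}\ominus U_{A^j})\otimes L^2.
$$

Every earlier node is contained in $A^j$ or disjoint from it. Hence $\|\bar v_{j-1}-\bar v_j\|_{A^j}\le\|\bar v\|_{A^j}\le K$. Applying (3.2) to each term of the singular value expansion gives $|\langle g,\bar v_{j-1}-\bar v_j\rangle|\le K\eta$.

The last function $\tilde v=\bar v_{d-2}$ lies in $Z_{[d]}$ and has norm at most $K$. Thus

$$
\tilde v=K\tilde\delta\cdot z_{[d]},\qquad|\tilde\delta|\le1,\qquad|\langle g,\tilde v-\bar v\rangle|\le dK\eta. \tag{3.3}
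$$

**Step 3: The output layer.** Let $q=\nabla_\delta\mathcal L$ and $c=q\cdot\delta$. The Riemannian gradient in the last block is $(q,0)-c(\delta,\delta_0)$, so $|q|\le|c|+\tau$. Choose a unit vector $e\in\mathbb R^2$ orthogonal to $\delta_0$, and rotate $(\delta,\delta_0)$ toward $(0,e)$. Then $\delta$ becomes $\delta\cos t$, so $\ddot{\mathcal L}=-c$ and $c\le\tau$. It follows that

$$
q\cdot(\delta-\tilde\delta)\le c+|c|+\tau\le3\tau.
$$

On the other hand, (2.5) and (2.6) give

$$
q\cdot(\delta-\tilde\delta)=2\langle g,v-\tilde v\rangle-2\lambda\sum_{A\in\mathcal I}\langle P_Ag,Q(v-\tilde v)\rangle.
$$

Since $\|Q(v-\tilde v)\|\le G$, we obtain $2\langle g,v-\tilde v\rangle\le3\tau+2\lambda dG^2$. Finally, convexity of $\mathcal J$ gives $\mathcal J(v)-\mathcal J(\bar v)\le2\langle g,v-\bar v\rangle$. Combining this with (3.3) completes the proof. □

**Remark 3.2.** Width alone does not suffice when $\lambda=0$. Consider $-\Delta v=1$ on the cube with $\psi=0$, sine features and any $H\le n^{\lfloor d/2\rfloor}-2$. Choose all units at both children of the root to satisfy $\int u=\int\Delta u=0$, and take $\delta=0$. Then $\int\Delta v_\omega$ vanishes to third order at this point. Since $\mathcal J(v)=\|\Delta v\|^2+2\int\Delta v+1$, the point is $0$-stationary and has loss $1$.

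### 3.4 Statistical error

We first bound the variance and the cost of one stochastic gradient.

**Lemma 3.1.** *Assume* (A1). *Conditionally on the past, $y_t$ has mean $\nabla\mathcal L(\omega_t)$ and second moment at most $CmG^4H^2$. One step of* (2.9) *has expected cost at most $(dBH)^C$.*

*Proof.* The function $\ell$ is a polynomial in $\omega$ with bounded coefficients, and $\varpi_\omega>0$. This gives unbiasedness.

Let $\partial$ be the derivative in one parameter, and write $u=u_A(x)$ and $u'=u_A(x')$. From (2.7),

$$
|\partial\ell|\le2|r|\,|\partial r|
+\Lambda^2|r||u'|\big(|\partial r'||u|+|r'||\partial u|\big)
+\Lambda^2|r'||u|\big(|\partial r||u'|+|r||\partial u'|\big).
$$

By (2.4), $|r|^2\le2\Lambda^2a(s)$. Hence each of $|r|^2$, $|r|^2|u'|^2$ and $|r'|^2|u|^2$ is at most $16\Lambda^2K^2H\varpi_\omega$. Each product inside the parentheses has independent factors under $\mathbb P_0$, given $A$. By (2.4) and Lemma A.1, again given $A$,

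$$
\mathbb E_0|r|^2,\ \mathbb E_0|\partial r|^2\le4\Lambda^2K^2,\qquad\mathbb E_0|u|^2,\ \mathbb E_0|\partial u|^2\le H,
$$

and likewise for the primed quantities. Therefore $\mathbb E_0[|\partial\ell|^2/\varpi_\omega]\le CG^4H^2$. Summing over the parameters gives the moment bound.

For the cost, fix some coordinates and integrate over the others. The resulting matrices $\Sigma_A=\int u_Au_A^{\mathsf T}$ satisfy

$$
\Sigma_A=W_A(\Sigma_{A_1}\otimes\Sigma_{A_2})W_A^{\mathsf T},
$$

with $\Sigma_{\{i\}}=\phi_i\phi_i^{\mathsf T}$ at fixed coordinates and $\Sigma_{\{i\}}=I$ at the others. This recursion evaluates $a$ and all marginals of $v_\omega^2p$ and $|u_A|^2p_A$ at polynomial cost. After normalization, these two densities can be sampled one coordinate at a time. Each conditional density has the form $(\phi_i^{\mathsf T}X\phi_i)p_i$ with $X\succeq0$ and $\operatorname{tr}X=1$, so rejection sampling needs $B^2$ trials on average.

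To sample the first half of (2.8), draw $s$ with density proportional to $ap$. By the symmetry of moves, this law is a mixture of $p$ and the law reached by one move from the normalized $v_\omega^2p$, with weights in the ratio $1:\|v_\omega\|^2$. Move from $s$ to $x$. Draw $x'_A$ with density proportional to $(1+|u_A|^2)p_A$, set $x'_{A^c}=x_{A^c}$, and move from $x'$ to $s'$. The second half is symmetric. Automatic differentiation and the projection also have polynomial cost. □

The next lemma is in the spirit of [14]. We need polynomial dependence on all constants under a second-moment assumption, so a proof is given in Appendix C.

**Lemma 3.2.** *Let $0<\tau\le1$ and $\Gamma\ge\max\{m,\tau^{-1}\}$. Suppose that $\mathcal L$ and its first three derivatives are bounded by $\Gamma$ on the convex hull of $\mathcal M$. Suppose also that the $y_t$ are conditionally unbiased, with conditional second moments at most $\Gamma^2$. If $0<\sigma\le1/2$, $\gamma=\sigma^4$ and $T\ge\sigma^{-6}$, then, for every $\omega_0\in\mathcal M$,*

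$$
\mathbb P(\omega_{t_*}\text{ is not }\tau\text{-stationary})\le C\Gamma^C\sqrt\sigma.
$$

**Theorem 3.4.** *Assume* (A1), *and let $\sigma,\gamma,T$ be as in Lemma* 3.2. *Then $\varepsilon_{sta}\le(dHG/\tau)^C\sqrt\sigma$.*

*Proof.* By Lemmas 3.1 and A.1, Lemma 3.2 applies with $\Gamma=Cd^3H^3G^2/\tau$. □

### 3.5 Main result

**Theorem 3.5.** *Assume* (A1). *Let $K\ge1$, $0<\epsilon<1$ and $G=2d^8R^4B^8K$. With a sufficiently large absolute constant $C_0$, set*

$$
\begin{aligned}
\lambda&=\frac{\epsilon}{8dG^2},&\tau&=\frac{\lambda\epsilon^2}{128d^2K^2},&H&=\big\lceil(12G^2/\tau)^2\big\rceil,\\
\sigma&=H^{-C_0},&\gamma&=\sigma^4,&T&=\lceil\sigma^{-6}\rceil.
\end{aligned}
$$

*For every initialization $\omega_0\in\mathcal M$, the output of* (2.9) *satisfies*

$$
\mathbb E\,\mathcal J(v_{\mathcal A})\le\min_{\bar v\in\mathcal V,\ \|\bar v\|_*\le K}\mathcal J(\bar v)+\epsilon. \tag{3.4}
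$$

*The numbers of parameters, collocation points and iterations, and the expected total cost, are at most $(dRBK/\epsilon)^C$.*

*Suppose in addition that* (A2) *and one of* (S), (D) *hold. Choose the features from Theorem* 3.2, *and make all choices with $\epsilon/(Cd^6R^6)$ in place of $\epsilon$. Then*

$$
\mathbb E\|v_{\mathcal A}-v_*\|_{\mathcal D}^2\le\epsilon,
$$

*at expected total cost at most $(dRK/\epsilon)^C$ under* (S), *and at most $(dR/\epsilon)^{C(M)}$ under* (D).

*Proof.* **Step 1.** The choices satisfy $\lambda\le1/d$, $\tau\le1$ and $H\ge B^2\ge n$. They give $\eta\le\sqrt{2\tau/\lambda}=\epsilon/(8dK)$. Each of the three terms in Theorem 3.3 is therefore at most $\epsilon/4$.

**Step 2.** Each of $d$, $G$, $1/\tau$ and $1/\epsilon$ is at most $H$. Theorem 3.4 thus gives $\varepsilon_{sta}\le\epsilon/4$ when $C_0$ is large enough. Theorem 3.1 now yields (3.4).

**Step 3.** Each iteration uses at most $2(2d+1)$ collocation points. Since $H,T\le(dRBK/\epsilon)^C$, the cost bound follows from Lemma 3.1. The last assertions follow from (3.1), (3.4) and Theorem 3.2. □

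**Remark 3.3.** Inequality (3.4) requires neither ellipticity nor continuity of the coefficients. Assumption (A2), which is stronger than the continuity assumed in [19], is used only to convert a small loss into a small error with a polynomial constant.

The following proposition shows that fixed features, or the sampling scheme of [19], cannot give such a result. Its first part is Barron's argument [2]. Its second part uses the *local pseudorandom generator assumption* of [10]. This states that for every $c>1$ there is a predicate of constant arity whose values on $N^c$ random tuples of a random $N$-bit string cannot be distinguished from random bits, given the tuples, with advantage above $1/3$ in polynomial time.

**Proposition 3.1.** *Consider Poisson problems on the cube satisfying* (A1) *and* (S) *with $p=1$ and $R,K\le Cd^3$.*

1. *For any $q$-dimensional function space, possibly random but independent of the problem, some such solution has expected squared $L^2$ distance at least $1-2^{-d}q$ from that space.*
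2. *Under the local pseudorandom generator assumption, no polynomial-time algorithm that sees the data only at independent uniform points of $\mathcal D$ and $\partial\mathcal D$ returns, for all these problems, an efficiently evaluable $\hat v$ with $\mathbb E\|\hat v-v_*\|^2\le1/100$.*

In the second part, the algorithm may read the points and data to any polynomial number of digits. The proof is in Appendix E.

## 4 Conclusion

Training the hidden weights of an over-parameterized PINN can replace an exponentially large random initialization. With product units and paired collocation points, PSGD has polynomial total cost on the Barron class and beyond, from every starting point. The exponents in our proof are large, so the theorem establishes tractability and does not supply practical parameter values. It remains open whether the same holds for tanh networks, or for convex domains that fail the geometric condition in (A1).

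## A Some properties of the neural networks

**Lemma A.1.** *On the convex hull of $\mathcal M$, the derivative $\partial$ in any one parameter satisfies $\|\partial v_\omega\|\le K$ and $\|\partial u_A\|^2\le H$. Moreover, $\mathcal L$ and its first three derivatives are bounded there by $Cd^3G^2$.*

*Proof.* Write $u_A=\mathsf U_A\bigotimes_{i\in A}\phi_i$. Then $\mathsf U_{\{i\}}=I$ and $\mathsf U_A=W_A(\mathsf U_{A_1}\otimes\mathsf U_{A_2})$. Thus $\mathsf U_A$ is multilinear in at most $d$ blocks, and its operator norm is at most the product of theirs. On the convex hull, each block has operator norm at most one.

It follows that $\partial\mathsf U_A$ has operator norm at most one, and hence squared Frobenius norm at most $H$. A derivative of order $j$ in unit directions has operator norm at most $d^j$. The same argument applies to $v_\omega/K$.

By (2.4) and (2.5), derivatives of order $j\ge0$ of $r(v_\omega)$ and $g(v_\omega)$ have $L^2$ norm at most $Gd^j$. The integral in (2.6) is $\mathsf U_A$ applied to the coefficients of $g(v_\omega)$ in an orthonormal system. The product rule and $\lambda d\le1$ give the last claim. □

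We also record the geometry of $\mathcal M$; see [3] for background. On each block, the tangent projection is

$$
\mathsf P_W(X)=X-\tfrac12(XW^{\mathsf T}+WX^{\mathsf T})W.
$$

The normal vectors are the products $YW$ with $Y$ symmetric. The rotation of row $j$ used in Theorem 3.3 has acceleration $-e_je_j^{\mathsf T}W$, which is of this form.

The Riemannian gradient is $F(\omega)=\mathsf P_\omega\nabla\mathcal L(\omega)$. The Riemannian Hessian is the symmetric operator $\mathsf P_\omega DF(\omega)$ on the tangent space. Its quadratic form gives the second derivative of $\mathcal L$ along curves with normal acceleration.

Finally, for all $\omega\in\mathcal M$ and $\xi\in\mathbb R^m$,

$$
|\operatorname{Proj}_{\mathcal M}(\omega+\xi)-\omega|\le2|\xi|,\qquad
|\operatorname{Proj}_{\mathcal M}(\omega+\xi)-\omega-\mathsf P_\omega\xi|\le C|\xi|^2. \tag{A.1}
$$

The first bound holds for any nearest-point projection, and it implies the second when $|\xi|\ge1/5$. For smaller $\xi$, expand the projection $(XX^{\mathsf T})^{-1/2}X$ of each block $X$ in powers of $XX^{\mathsf T}-I$.

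## B Proof of the stability estimate (3.1)

Put $\beta=2d^2R$. It bounds both the operator norm of $\kappa$ and $|\operatorname{div}\kappa|+|b|$. Since $\mathcal D$ is convex, the signed distance extends $\varrho$ to a concave $1$-Lipschitz function on $\mathbb R^d$. Mollify it, integrate by parts, and use the sign of its Hessian. In the limit we obtain, for every Lipschitz $\chi\ge0$,

$$
\int_{\mathcal D}\kappa\nabla\varrho\cdot\nabla\chi\ge-\int_{\mathcal D}|\operatorname{div}\kappa|\,\chi-\beta\int_{\partial\mathcal D}\chi. \tag{B.1}
$$

Let $h=1/(2\beta R)$ and $\mathcal D_h=\{x\in\mathcal D:\varrho<h\}$. Define $w=\varphi(\varrho)$, where $\varphi(0)=0$ and $\varphi'(t)=(1-t/h)_+$. Let $e$ be smooth on $\overline{\mathcal D}$. Taking $\chi=\varphi'(\varrho)e^2$ in (B.1), and using $|\nabla\varrho|=1$ almost everywhere, gives

$$
\int_{\mathcal D}\kappa\nabla w\cdot\nabla(e^2)\ge\int_{\mathcal D_h}(2\beta-|\operatorname{div}\kappa|)e^2-\beta\int_{\partial\mathcal D}e^2.
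$$

Testing $\operatorname{div}b\le2\mu$ against $we^2$, which vanishes on the boundary, gives

$$
\int_{\mathcal D}we\,(b\cdot\nabla e+\mu e)\ge-\frac12\int_{\mathcal D_h}|b|e^2.
$$

Now $Le=-\operatorname{div}(\kappa\nabla e)+b\cdot\nabla e+\mu e$. Multiply by $we$ and integrate. With $X=\int_{\mathcal D}w|\nabla e|^2+\int_{\mathcal D_h}e^2$, the two inequalities yield

$$
\frac XR\le\int_{\mathcal D}we\,Le+\frac\beta2\int_{\partial\mathcal D}e^2.
$$

Poincaré's inequality in the unit cube gives $\int(we)^2\le\int|\nabla(we)|^2\le2X$. By Young's inequality,

$$
X\le2R^2\int_{\mathcal D}(Le)^2+\beta R\int_{\partial\mathcal D}e^2.
$$

We have $w=h/2$ outside $\mathcal D_h$, and $\varrho\le w/h$ throughout $\mathcal D$. Hence $\int_{\mathcal D}(e^2+\varrho|\nabla e|^2)\le9h^{-2}X$. By density, these bounds hold for $e=v-v_*\in H^2(\mathcal D)$. Dividing by $|\mathcal D|$ proves (3.1). □

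## C Proof of Lemma 3.2

In this proof, $X\lesssim Y$ means $X\le C\Gamma^CY$, and $O(\cdot)$ has the same meaning. The diameter of $\mathcal M$ is $O(1)$. So are the first two derivatives of $F$ and of $\omega\mapsto\mathsf P_\omega$ on the convex hull. For the analysis, continue the iteration to time $2T$.

**Step 1: The gradient is small on average.** Put $\xi_t=-\gamma y_t+\sigma\sqrt\gamma\zeta_t$, so that $\mathbb E|\xi_t|^2\lesssim\gamma\sigma^2$. By (A.1),

$$
\omega_{t+1}=\omega_t-\gamma F(\omega_t)+\mathsf m_t+\mathsf r_t,\qquad
\mathbb E|\mathsf m_t|^2+\mathbb E|\mathsf r_t|\lesssim\gamma\sigma^2, \tag{C.1}
$$

where $\mathsf m_t=\mathsf P_{\omega_t}(\xi_t+\gamma\nabla\mathcal L(\omega_t))$ is a martingale difference. Taylor's formula gives

$$
\mathbb E\mathcal L(\omega_{t+1})\le\mathbb E\mathcal L(\omega_t)-\gamma\,\mathbb E|F(\omega_t)|^2+O(\gamma\sigma^2).
$$

Sum over $t<2T$ and use $\gamma T\ge\sigma^{-2}$. From now on write $t=t_*$, and include it in the initial $\sigma$-field. We obtain

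$$
\mathbb E|F(\omega_{t+j})|^2\lesssim\sigma^2,\qquad0\le j\le T. \tag{C.2}
$$

In particular, $\mathbb P(|F(\omega_t)|>\tau)\lesssim\sigma^2$.

**Step 2: The iterates move little over a long window.** Let $\Theta=\sigma^{-1/6}$ and $J=\lceil\Theta/\gamma\rceil\le T$. For $j\le J$, put $\Delta_j=\omega_{t+j}-\omega_t$ and $X_j=\Delta_j-\sum_{i<j}\mathsf r_{t+i}$. By (C.1), (C.2) and the orthogonality of martingale differences, $\mathbb E|X_j|^2\lesssim\Theta^2\sigma^2$. Also,

$$
|\Delta_j|^2\le|X_j|^2+2\operatorname{diam}(\mathcal M)\sum_{i<j}|\mathsf r_{t+i}|.
$$

Therefore

$$
\mathbb E|\Delta_j|^2\lesssim\Theta^2\sigma^2. \tag{C.3}
$$

**Step 3: Negative curvature is unlikely.** Let $\mathcal S$ be the event that the smallest Hessian eigenvalue at $\omega_t$, denoted $-h$, is below $-\tau$. On $\mathcal S$, choose a corresponding unit tangent eigenvector $e$ as a measurable function of $\omega_t$, and put $a_j=e\cdot\Delta_j$. The remaining expectations are taken over $\mathcal S$.

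Applying (A.1) with $\xi=\Delta_j$ gives $|\Delta_j-\mathsf P_{\omega_t}\Delta_j|\le C|\Delta_j|^2$. Hence

$$
e\cdot F(\omega_{t+j})=e\cdot F(\omega_t)-ha_j+O(|\Delta_j|^2).
$$

With $\beta=1+\gamma h$, equation (C.1) becomes

$$
a_{j+1}=\beta a_j-\gamma\,e\cdot F(\omega_t)+\sigma\sqrt\gamma\,e\cdot\zeta_{t+j}+\mathsf n_j+\mathsf e_j,
$$

where

$$
\mathsf n_j=\sigma\sqrt\gamma\,\big((\mathsf P_{\omega_{t+j}}-\mathsf P_{\omega_t})e\big)\cdot\zeta_{t+j}
-\gamma\,e\cdot\mathsf P_{\omega_{t+j}}\big(y_{t+j}-\nabla\mathcal L(\omega_{t+j})\big)
$$

is a martingale difference. By (C.1), (C.3) and $\gamma=\sigma^4$,

$$
\mathbb E\,\mathsf n_j^2\lesssim\gamma\Theta^2\sigma^4,\qquad\mathbb E|\mathsf e_j|\lesssim\gamma\Theta^2\sigma^2.
$$

Multiply the recursion by $\beta^{-j-1}$ and sum over $j<J$. Since $a_0=0$,

$$
\mathcal N:=\sum_{j<J}\beta^{-j-1}\big(\sigma\sqrt\gamma\,e\cdot\zeta_{t+j}-\gamma\,e\cdot F(\omega_t)\big)
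=\beta^{-J}a_J-\sum_{j<J}\beta^{-j-1}(\mathsf n_j+\mathsf e_j).
$$

The weights $\beta^{-j-1}\le1$ are known at time $t$. The right-hand side therefore gives

$$
\mathbb E\big[|\mathcal N|\mathbf 1_{\mathcal S}\big]\lesssim\exp(-\tau\Theta/2)+\Theta^{3/2}\sigma^2+\Theta^3\sigma^2\lesssim\sigma^{3/2},
$$

where we used $\exp(-\tau\Theta/2)\le C(\tau\Theta)^{-9}$.

Conditionally on the history at time $t$, the variable $\mathcal N$ is Gaussian with variance

$$
\gamma\sigma^2\sum_{j=1}^J\beta^{-2j}=\sigma^2\,\frac{1-\beta^{-2J}}{h(2+\gamma h)}\gtrsim\sigma^2,
$$

because $\tau<h\lesssim1$ and $\gamma J\ge1$. Its conditional absolute mean is thus $\gtrsim\sigma$, whatever its mean. We conclude that $\sigma\,\mathbb P(\mathcal S)\lesssim\sigma^{3/2}$. Together with Step 1, this proves the lemma. □

## D Proof of Theorem 3.2

**Part 1.** Let $\bar v$ be the tensor Bernstein polynomial of $v_*$ of degree $N=n-1\ge2$ in each variable. The Bernstein operator factors over the coordinates and preserves the bounds $|a_1|,|a_2|\le1$. Hence $\|\bar v\|_*\le\|\bar v\|_\otimes\le K$.

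For a multi-index $\alpha$ of order at most two, the derivative formula for Bernstein polynomials reads

$$
\partial^\alpha\bar v(x)=c_\alpha\,\mathbb E\,\partial^\alpha v_*(Y),\qquad1-1/N\le c_\alpha\le1.
$$

Here $NY_i$ is a $\operatorname{Binomial}(N-\alpha_i,x_i)$ variable plus $\alpha_i$ independent uniform variables on $[0,1]$. Since $\mathbb E|Y_i-x_i|\le3/\sqrt N$, we get $\|\bar v-v_*\|_{C^2}\le4dK/\sqrt N$. The definition of $r$ now gives $\mathcal J(\bar v)\le Cd^6R^3K^2/n$.

A polynomial of degree less than $n$ with unit $L^2(p_i)$ norm is bounded by $n\sqrt R$, by its Legendre expansion. Two applications of Markov's inequality for derivatives give $B\le4n^5\sqrt R$.

**Part 2.** We follow a convergent iteration while tracking the complexity of its iterates, as in [6, 21]. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\Delta$ carry Dirichlet conditions. Set $v_0=0$ and

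$$
v_{j+1}=(-\Delta+Md)^{-1}\Pi\big(f+(Md-\mu)v_j\big)\in\mathcal V.
$$

Since $0\le\mu\le Md$ and $-\Delta\ge\pi^2d$, this iteration contracts in $L^2$ with factor $\theta=M/(M+\pi^2)$. Consequently,

$$
Md\,\|v_{j+1}-v_j\|\le R\theta^j,\qquad\|v_j\|\le\frac R{\pi^2d},\qquad\|\Delta v_j\|\le2MR.
$$

Using $\|\nabla v_j\|^2\le\|v_j\|\|\Delta v_j\|$, we obtain $\|f-\mu v_j\|_{H^1}\le CR^3$.

In one variable, integration by parts bounds the $l$-th sine coefficient of $w$ by $C\|w\|_{H^1}/l$. Summing the tails over the coordinates gives $\|(I-\Pi)w\|^2\le Cd\|w\|_{H^1}^2/n$ on the cube. The iterates vanish on the boundary, and

$$
Lv_{j+1}-f=-(I-\Pi)(f-\mu v_j)-(Md-\mu)(v_{j+1}-v_j).
$$

Hence $\mathcal J(v_{j+1})\le CdR^6/n+2R^2\theta^{2j}$.

Both $\Pi$ and $e^{t\Delta}$ are tensor products of contractions, and

$$
(-\Delta+Md)^{-1}=\int_0^\infty e^{-Mdt}e^{t\Delta}\,dt.
$$

By (2.3), $\|v_{j+1}\|_*\le R+2\|v_j\|_*$, so $\|v_{j+1}\|_*\le2^{j+1}R$. Taking $j=\lceil C(M)\log(R/\epsilon)\rceil$ proves the claim. The bound on $B$ follows by differentiating the sines. □

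## E Proof of Proposition 3.1

**Part 1.** The $2^d$ functions $\sqrt2\cos(2\pi\xi\cdot x)$, $\xi\in\{1,2\}^d$, are orthonormal and solve admissible problems. The squared norms of their projections onto a $q$-dimensional space sum to at most $q$. Averaging over $\xi$ gives the claim.

**Part 2.** Daniely and Vardi [10, Section 3.4] prove the following under the stated assumption: for all constants $c,c'>0$, no polynomial-time algorithm learns deterministic finite automata with $d^{c'}$ states to error $1/2-d^{-c}$ from uniform examples in $\{0,1\}^d$. We transfer this result by a cutoff construction, as in [4, 10].

Let $h:\{0,1\}^d\to\{\pm1\}$ be computed by an automaton with at most $d$ states. Choose a piecewise polynomial $C^3$ function $\chi:[0,1]\to[0,1]$ that vanishes near $0$, $1/2$ and $1$, equals one outside a set of measure $1/(100d)$, and satisfies $|\chi^{(j)}|\le Cd^j$ for $j\le3$. Put $\iota(x)=(\mathbf 1_{x_i>1/2})_{i\le d}$ and

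$$
v_*(x)=h(\iota(x))\prod_i\chi(x_i),\qquad f(x)=-h(\iota(x))\,\Delta\prod_i\chi(x_i),\qquad\psi=0.
$$

Then $-\Delta v_*=f$ and $\|v_*\|_{C^3},\ \sup|f|\le Cd^3$. Each node $A$ is an interval. Summing over the states of the automaton on entering and leaving $A$ shows that $\|v_*\|_\otimes\le d^2$.

Given a uniform example $(y,h(y))$, put $x=(y+U)/2$ with $U$ uniform on the cube. Then $x$ is uniform and $f(x)$ is computable from the example. Boundary samples need no information. We can therefore run the supposed solver and obtain $\hat v$.

Draw one further $U$, and predict $h(y)$ by the sign of $\hat v((y+U)/2)$. A wrong prediction requires either $\prod_i\chi(x_i)\ne1$ or $|\hat v-v_*|\ge1$ at that point. The expected error is thus at most $1/50$. By Markov's inequality, the error is at most $1/10$ with probability at least $4/5$. Repetition and validation raise this probability as required, contradicting the cited theorem. □
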